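\documentclass[journal, onecolumn, 12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\begin{document}

\title{Computing the Bias of Kernel Estimators of Kullback-Leibler Divergence in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kernel KL divergence estimator (KKLE) maximizes the Donsker-Varadhan objective over a ball of radius $M$ in a Reproducing Kernel Hilbert Space. It was tested on data made of $D$ independent coordinates, and its error grew with $D$. We ask how much of the divergence such a ball can capture when $D$ is large, and we compute the limit exactly. The captured divergence per coordinate is a staircase. It rises when $M$ is of order $D^{3/2},D^2,D^{5/2},\dots$, and each step adds one more moment of the data. We find the shape of every step for each radial kernel, and for the best kernel that can be chosen without knowing the coordinate axes. Unless the log density ratio is a polynomial, every polynomial radius leaves a bias proportional to $D$. For Gaussian pairs with correlation $\rho$, radial kernels capture the mutual information to first order exactly when $M$ reaches $e\rho(1-\rho^2)^{-1}D^{3/2}$.
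\end{abstract}

\section{Introduction}
Variational estimators of Kullback-Leibler (KL) divergence and mutual information avoid estimating densities, which makes them attractive in high dimensions. They maximize a lower bound, such as that of Donsker and Varadhan (DV) \cite{dv}, over a class of functions called critics. The MINE estimator \cite{mine} uses neural networks as critics. Ahuja \cite{kkle} proposed KKLE, which makes two choices:
\begin{itemize}
\item The critics belong to a Reproducing Kernel Hilbert Space (RKHS), so the optimization is convex.
\item Their norm is at most $M$, so they are bounded.
\end{itemize}
The experiments in \cite{kkle} use $D$ independent Gaussian pairs, and the error grows when $D$ goes from $1$ to $5$. KL divergence is additive over independent coordinates. Its restriction to an RKHS ball is not. How must $M$ grow with $D$, and what does KKLE measure when $M$ grows more slowly?

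We answer both questions for $D$ copies of a pair $(P,Q)$. If $M\sim\mu D^{(\ell+1)/2}$ with $\ell\ge2$, then the divergence captured per coordinate converges to
\[
\inf_R\Big\{\KL(R\|Q)+\mu a_\ell\,\big\|\E_R[u^{\otimes\ell}]-\E_P[u^{\otimes\ell}]\big\|\Big\}.
\]
Here $R$ ranges over laws of one coordinate that share with $P$ its total variance and its moments of order below $\ell$. The kernel enters through one explicit number $a_\ell$. (The first step of the Gaussian kernel has a modified formula, which we also find.) We identify the largest $a_\ell$ that any rotation invariant kernel can achieve. We also show that at this radius the estimator diverges if it has $o(D^{\ell-1})$ samples from $P$, so $M$ cannot be enlarged for free.

Kernel critics go back to \cite{nwj,ruderman}. Their dual description, which combines KL divergence with the maximum mean discrepancy (MMD), is developed in \cite{ruderman,kale,birrell}, and we use it throughout. Existing guarantees for neural, random feature and kernel estimators \cite{sreekumar,foss,bach} are upper bounds on the error under smoothness conditions. Separations between kernel and neural critics are known for integral probability metrics \cite{separation}. We know of no earlier computation of the kernel DV value as the dimension grows.

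The idea that invariant kernels learn one polynomial degree at a time comes from kernel regression \cite{ghorbani,xiao,donhauser}. Those results concern squared error, and lower bounds in $L^2$ need not transfer to KL divergence \cite{ebm}. In our problem the DV objective is governed by events of exponentially small probability. The closest work is that of Yan and Zhang \cite{yan}, who show that MMD tests with smooth radial kernels detect more moments as the sample grows. For product laws that agree up to order $\ell-1$, with $\ell\ge4$ even, they bound the squared MMD by $O(D^{2-\ell})$. We need the order $D^{1-\ell}$, with its exact constant, for all invariant kernels at once. We obtain it by constructing a law that is not a product.

\section{Problem Formulation and Approach}
Let $P$ and $Q$ have Lebesgue densities on a compact set $\Omega\subset\mathbb R^s$, with $\KL(P\|Q)<\infty$. We place the origin at the mean of $P$ and write
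\[
v=\E_P|u|^2,\qquad \Sigma_j(R)=\E_R[u^{\otimes j}].
\]
Tensors carry the Frobenius norm. A data point is $z=(z_1,\dots,z_D)\in\mathbb R^d$, where $d=sD$, and its law is one of the products $P^D$, $Q^D$. We write
\[
x=|z|^2/D,\qquad S_j(z)=\sum_{i=1}^D z_i^{\otimes j}.
\]
Mutual information is the case where $Q$ is the product of the two marginals of $P$. All limits are taken as $D\to\infty$, and $a\ll b$ means $a/b\to0$.

\subsection{The Kernel Measure of KL Divergence}
For a kernel $k$ with RKHS $\HH$, the quantity that KKLE estimates is $D\,V_D(k,M)$, where
\[
V_D(k,M)=\frac1D\sup_{\|T\|_\HH\le M}J(T),\qquad J(T)=\E_{P^D}[T]-\log\E_{Q^D}[e^T].
\]
The DV representation gives $0\le V_D\le\KL(P\|Q)$. For a signed measure $\sigma$ put $\|\sigma\|_k^2=\iint k\,d\sigma\,d\sigma$. Since $\int T\,d\sigma\le\|T\|_\HH\|\sigma\|_k$, the DV representation also gives, for every law $\widetilde R$ on $\mathbb R^d$,
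\begin{equation}
D\,V_D(k,M)\le\KL(\widetilde R\|Q^D)+M\|\widetilde R-P^D\|_k.
\label{weak}
\end{equation}

\begin{definition}
A kernel is a continuous positive semidefinite function $k$ on $\mathbb R^d\times\mathbb R^d$ with $k(z,z)\le1$. For an orthogonal matrix $U$ let $k^U(z,z')=k(Uz,Uz')$. The kernel is \emph{invariant} if $k^U=k$ for all $U$. It is \emph{radial} if it equals
\[
k_\nu(z,z')=\int e^{-\gamma|z-z'|^2/(2D)}\,\nu(d\gamma)
\]
for a probability measure $\nu$ on $(0,\infty)$. For a radial kernel we define $a_j>0$ by
\[
a_j^2=\int\frac{\gamma^j}{j!}e^{-\gamma v}\,\nu(d\gamma).
\]
\end{definition}

A point mass $\nu$ gives the Gaussian kernel. The Laplace, Mat\'ern and rational quadratic kernels are also radial. The factor $1/D$ is the usual scaling of the bandwidth. Our upper bounds allow $\nu$ to depend on $D$, so they cover every other scaling too.

\subsection{Moment Constrained Divergences}
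For $\ell\ge2$ consider the polynomials on $\mathbb R^s$ of the form
\begin{equation}
p(u)=c|u|^2+\sum_{j=1}^\ell\langle A_j,u^{\otimes j}\rangle,
\label{poly}
\end{equation}
and define
\[
\Phi_\ell(t)=\sup_{\|A_\ell\|\le t}\big\{\E_P[p]-\log\E_Q[e^p]\big\}.
\]
The other coefficients are free. Let $\mathcal R_\ell$ be the set of laws $R$ with $\KL(R\|Q)<\infty$, $\E_R|u|^2=v$, and $\Sigma_j(R)=\Sigma_j(P)$ for $j<\ell$. For a bounded continuous vector $\psi$, the convex conjugate of $\theta\mapsto\log\E_Q[e^{\langle\theta,\psi\rangle}]$ at $y$ is $\inf\{\KL(R\|Q):\E_R\psi=y\}$ \cite{csiszar,dz}. Fenchel duality therefore gives
\begin{equation}
\Phi_\ell(t)=\inf_{R\in\mathcal R_\ell}\big\{\KL(R\|Q)+t\|\Sigma_\ell(R)-\Sigma_\ell(P)\|\big\}.
\label{dual}
\end{equation}
In particular $\Phi_\ell$ is concave, nondecreasing and Lipschitz. For mutual information $Q\in\mathcal R_2$, so $\Phi_2(0)=0$.

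Let $K_\ell=\Phi_\ell(\infty)=\Phi_{\ell+1}(0)$, which is the best DV value of a polynomial of degree at most $\ell$. By the Weierstrass theorem, $K_\ell\uparrow\KL(P\|Q)$. A nonzero polynomial with $\E_P[p]=0$ is positive on a set of positive $Q$-measure. Hence $\log\E_Q[e^p]$ is coercive on such polynomials of degree at most $\ell$, and $K_\ell$ is attained by some $p$. The gap $\KL(P\|Q)-K_\ell$ is the divergence from $P$ to the law proportional to $e^pQ$. It is therefore positive for every $\ell$, unless $\log(dP/dQ)$ is $Q$-almost surely a polynomial.

\subsection{Limitations of Invariant Kernels}
We recall three facts about the Gegenbauer polynomials $G_j$ of the unit sphere in $\mathbb R^d$, normalized by $G_j(1)=1$ \cite{schoenberg,atkinson}.
\begin{itemize}
\item A continuous function $h$ of the inner product is positive semidefinite on the sphere if and only if $h=\sum_jw_jG_j$ with $w_j\ge0$ and $\sum_jw_j=h(1)$.
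\item $G_j(t)=\E(t+i\xi\sqrt{1-t^2})^j$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For fixed $q$ we have $\E\xi^{2q}=O(d^{-q})$.
\item If $\tau$ is a coordinate of a uniform unit vector in $\mathbb R^d$, the variables $G_j(\tau)$ are orthogonal, and $\E G_j(\tau)^2=1/N_j$ with $N_j\le d^j$.
\end{itemize}
On the sphere of radius $r$ an invariant kernel thus equals $\sum_jw_j(r)G_j(\langle z,z'\rangle/r^2)$, with $w_j(r)\ge0$ and $\sum_jw_j(r)\le1$.

Let $O_z$ be the law of a uniformly random permutation of $(z_1,\dots,z_D)$. The first proposition bounds how well such a kernel separates two of these laws.

\begin{proposition}\label{orbit}
Fix $\ell\ge2$ and $L\ge1$. Suppose that $|z|=|z'|=r$ and $S_j(z)=S_j(z')$ for $j<\ell$. Suppose also that $r^2\ge D/L$, that $\|S_1(z)\|\le L\sqrt D$, and that $\|S_j(z)\|,\|S_j(z')\|\le LD$ for $2\le j\le2\ell$. Then every invariant kernel satisfies
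\[
\|O_z-O_{z'}\|_k^2\le w_\ell(r)\,\frac{\|S_\ell(z)-S_\ell(z')\|^2}{D\,r^{2\ell}}+O(D^{-\ell}),
\]
where the implied constant depends only on $\ell$, $L$ and $s$.
\end{proposition}

\begin{IEEEproof}
Put $\Delta=O_z-O_{z'}$ and $\mathcal E(h,\sigma)=\iint h(\langle\zeta,\zeta'\rangle/r^2)\,d\sigma(\zeta)\,d\sigma(\zeta')$. We first treat the monomials, for which $\mathcal E(t^j,\sigma)=r^{-2j}\|\int\zeta^{\otimes j}d\sigma\|^2$.

The pattern of an index $(i_1,\dots,i_j)\in\{1,\dots,D\}^j$ is the partition of $\{1,\dots,j\}$ that groups equal entries. A partition $\alpha$ with $|\alpha|$ blocks is the pattern of $(D)_{|\alpha|}=D(D-1)\cdots(D-|\alpha|+1)$ indices. At each of them, the entry of $\int\zeta^{\otimes j}dO_z$ is the average of $z_{i_1}\otimes\dots\otimes z_{i_j}$ over all indices with pattern $\alpha$. The sum of these products over the indices that are constant on the blocks of $\beta$ is $S_\beta(z)=\bigotimes_{B\in\beta}S_{|B|}(z)$, with each factor placed in the slots $B$. M\"obius inversion on partitions gives
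\begin{equation}
\mathcal E(t^j,\Delta)=r^{-2j}\sum_\alpha\frac1{(D)_{|\alpha|}}\Big\|\sum_{\beta\ge\alpha}\chi(\alpha,\beta)\big(S_\beta(z)-S_\beta(z')\big)\Big\|^2.
\label{mobius}
\end{equation}
Here $\beta\ge\alpha$ means that $\beta$ is coarser. The M\"obius function $\chi$ does not depend on $D$, and $\chi(\alpha,\alpha)=1$. The same formula without $S_\beta(z')$ gives $\mathcal E(t^j,O_z)$.

Let $b(\beta)$ count the blocks of size at least two. For $j\le2\ell$ and $\beta\ge\alpha$, the hypotheses give, at both $z$ and $z'$,
\[
\|S_\beta\|^2/(D)_{|\alpha|}=O(D^{|\beta|+b(\beta)-|\alpha|})=O(D^{b(\beta)}).
\]
Moreover $S_\beta(z)=S_\beta(z')$ unless $\beta$ has a block of size at least $\ell$. This has four consequences.
\begin{itemize}
\item If $j<\ell$, then $\mathcal E(t^j,\Delta)=0$.
\item If $j=\ell$, only the partition $\beta$ with one block contributes to \eqref{mobius}. Hence $\mathcal E(t^\ell,\Delta)=r^{-2\ell}\|S_\ell(z)-S_\ell(z')\|^2\,(D^{-1}+O(D^{-2}))$, which is $O(D^{1-\ell})$.
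\item If $\ell<j<2\ell$, every contributing $\beta$ has $b(\beta)\le1+\lfloor(j-\ell)/2\rfloor\le j-\ell$. Hence $\mathcal E(t^j,\Delta)=O(D^{-\ell})$.
\item If $j=2\ell$, every $\beta$ has $b(\beta)\le\ell$. Hence $\mathcal E(t^{2\ell},O_z)$ and $\mathcal E(t^{2\ell},O_{z'})$ are $O(D^{-\ell})$.
\end{itemize}

We now pass to the $G_j$. By the first fact, $t^j=\sum_{i\le j}c_{ij}G_i$ with $c_{ij}\ge0$, and each $\mathcal E(G_i,\Delta)$ is nonnegative. By the second fact, the leading coefficient of $G_j$ is $1/c_{jj}=\sum_q\binom j{2q}\E\xi^{2q}$. For $j<2\ell$ it follows that
\[
\mathcal E(G_j,\Delta)\le(1+O(D^{-1}))\,\mathcal E(t^j,\Delta).
\]
For $j\ge2\ell$ we use $|t+i\xi\sqrt{1-t^2}|^2\le\min(1,t^2+\xi^2)$. This gives $|G_j(t)|\le2^\ell t^{2\ell}+O(D^{-\ell})$ uniformly in $j$, and so
\[
\mathcal E(G_j,\Delta)\le2\mathcal E(G_j,O_z)+2\mathcal E(G_j,O_{z'})=O(D^{-\ell}).
\]
Summing with the weights $w_j(r)$ proves the claim.
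\end{IEEEproof}

Next we build the law $\widetilde R$ for \eqref{weak}. It costs about as much divergence as $R^D$, but its sums $S_j$ of low order have exactly the law they have under $P^D$. Let
\[
\bar w_\ell(k)=\sup\big\{w_\ell(r):|r^2/D-v|\le\sqrt s\,D^{-1/4}\big\}\le1.
\]

\begin{proposition}\label{couple}
Let $R\in\mathcal R_\ell$ and $\epsilon>0$. There are laws $\widetilde R_D$ such that
\[
\limsup D^{-1}\KL(\widetilde R_D\|Q^D)\le\KL(R\|Q)+\epsilon
\]
and, uniformly over invariant kernels,
\[
D^{\ell-1}\|\widetilde R_D-P^D\|_k^2\le\bar w_\ell(k)\,v^{-\ell}\,\|\Sigma_\ell(R)-\Sigma_\ell(P)\|^2+o(1).
\]
This remains true without compactness of $\Omega$ if $P$ and $R$ have moments of all orders.
\end{proposition}

\begin{IEEEproof}
Let $\phi:\mathbb R^s\to\mathbb R^q$ list the monomials of degrees $1,\dots,\ell-1$, together with $|u|^2$ if $\ell=2$. Then $\E_R\phi=\E_P\phi$. Let $W_P$ and $W_R$ be the laws, under $P^D$ and $R^D$, of
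\[
W(z)=D^{-1/2}\sum_i\big(\phi(z_i)-\E_P\phi\big).
\]
We use the central limit theorem in total variation \cite[Section 19]{br}. It states that normalized sums of i.i.d.\ centered vectors with finite moments and nonsingular covariance converge to their Gaussian limit in total variation, provided some partial sum has a density.

Both $P$ and $R$ have densities, and no nontrivial combination of the components of $\phi$ is constant. So both covariances are nonsingular, and the ranges of the Jacobians of $\phi$ at different points span $\mathbb R^q$. The polynomial map $(u_1,\dots,u_q)\mapsto\sum_i\phi(u_i)$ is thus a submersion at some point, hence almost everywhere, and the $q$th partial sums have densities. The theorem applies to $W_P$ and $W_R$. Since the two Gaussian limits are equivalent, the mass of $\min(W_P,LW_R)$ tends to one as $D\to\infty$ and then $L\to\infty$.

Define a measure on pairs by
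\[
\int P^D(dz\mid W=w)\,R^D(dz'\mid W=w)\,\min(W_P,LW_R)(dw).
\]
Let $\Gamma$ be its restriction to the pairs with $\|S_1(z)\|\le L\sqrt D$ and
\[
\|S_j(z)/D-\Sigma_j(P)\|\le D^{-1/4},\quad\|S_j(z')/D-\Sigma_j(R)\|\le D^{-1/4}\qquad(2\le j\le2\ell).
\]
Before the restriction the two marginals are at most $P^D$ and $LR^D$, so by Chebyshev's inequality it removes mass at most $v/L^2+o(1)$. Given $\delta>0$, we can therefore fix $L$ so that $\Gamma$ has mass at least $1-\delta$ for large $D$. Its marginals $\Gamma_1\le P^D$ and $\Gamma_2\le LR^D$ have equal mass, so
\[
\widetilde R_D=(P^D-\Gamma_1)+\Gamma_2
\]
is a probability measure.

Both marginals are invariant under permutations. Hence $\widetilde R_D-P^D=\int(O_{z'}-O_z)\,d\Gamma$. For $\Gamma$-almost every pair we have $W(z)=W(z')$, so Proposition \ref{orbit} applies, with a larger fixed constant in place of $L$. On these pairs $r^2/D\to v$ and $(S_\ell(z')-S_\ell(z))/D\to\Sigma_\ell(R)-\Sigma_\ell(P)$ uniformly. The triangle inequality gives the second claim.

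For the first claim, let $\sigma\le LR^D$ have mass $a\in(0,1]$. Then
\[
a\,\KL\Big(\frac\sigma a\Big\|Q^D\Big)\le a\log\frac La+\int\sum_i\log\frac{dR}{dQ}(z_i)\,d\sigma=aD\,\KL(R\|Q)+o(D),
\]
by the law of large numbers in $L^1(R^D)$. The same holds with $P$ in place of $R$. We apply this to the two parts of $\widetilde R_D$. By convexity,
\[
D^{-1}\KL(\widetilde R_D\|Q^D)\le\KL(R\|Q)+\delta\,\KL(P\|Q)+o(1),
\]
and we take $\delta$ small.
\end{IEEEproof}

For radial kernels we can evaluate $\bar w_\ell$. Let $\omega_j(y)=e^{-y}y^j/j!$. On the sphere of radius $r$, the kernel $k_\nu$ equals $\sum_jt^j\int\omega_j(\gamma r^2/D)\,d\nu$, where $t=\langle z,z'\rangle/r^2$. The coefficient $c_{\ell j}$ of $G_\ell$ in $t^j$ vanishes for $j<\ell$ and is at most one for $j=\ell$. For $j>\ell$, the third fact and the Cauchy-Schwarz inequality give
\[
c_{\ell j}=N_\ell\,\E[\tau^jG_\ell(\tau)]\le(N_\ell\,\E\tau^{2\ell+2})^{1/2}=O(D^{-1/2}).
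\]
Since $y\omega_\ell'(y)$ is bounded and $\omega_\ell$ is largest at $y=\ell$, we obtain, uniformly in $\nu$,
\begin{equation}
\bar w_\ell(k_\nu)\le v^\ell a_\ell^2+o(1),\qquad v^\ell a_\ell^2\le\frac{\ell^\ell e^{-\ell}}{\ell!}.
\label{weight}
\end{equation}

\subsection{Analyzing the Bias of KKLE}
We can now prove the main result. Below, $U$ is a uniformly random orthogonal matrix. Using $k^U$ is the same as using $k$ on randomly rotated data.

\begin{proposition}\label{main}
Fix $\ell\ge2$ and $\nu$.
\begin{enumerate}
\item[(i)] Let $M/D^{(\ell+1)/2}\to\mu\in(0,\infty)$. If $\ell\ge3$, or if $\nu$ is not a point mass, then
\[
V_D(k_\nu,M)\to\Phi_\ell(\mu a_\ell).
\]
\item[(ii)] For the same $M$,
\[
\lim\sup_{k\text{ invariant}}V_D(k,M)=\lim\sup_{\text{all }k}\E\,V_D(k^U,M)=\Phi_\ell(\mu v^{-\ell/2}),
\]
where the suprema are over kernels and both limits in $D$ exist.
\item[(iii)] If $D^{(\ell+1)/2}\ll M\ll D^{(\ell+2)/2}$, these three quantities converge to $K_\ell$, with no exception on $\nu$. If $M\ll D^{3/2}$, they are at most $\Phi_2(0)+o(1)$.
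\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\emph{Upper bounds.} Insert the laws of Proposition \ref{couple} into \eqref{weak}, let $\epsilon\to0$, and take the infimum in \eqref{dual}. The bound \eqref{weight} gives the upper bound in (i), and $\bar w_\ell\le1$ gives it for invariant kernels in (ii). For a general kernel, $\bar k=\E k^U$ is invariant and $\E\|\sigma\|_{k^U}\le\|\sigma\|_{\bar k}$ by Jensen's inequality. Since $\widetilde R_D$ does not depend on the kernel, the same bound holds. The argument also works for $\mu=0$. Applied at levels $\ell+1$ and $2$, it gives the upper bounds in (iii).

\emph{A general critic.} Suppose that a sequence of kernels has the following two properties, with constants $a_j>0$ and continuous functions $f_j,g$ on $[0,\infty)$ that do not depend on $D$.
\begin{itemize}
\item[(A)] For $1\le j\le\ell$ we have $f_j(v)=1$, and $k(z,z')-a_j^2D^{-j}f_j(x)f_j(x')\langle z,z'\rangle^j$ is positive semidefinite.
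\item[(B)] $g$ has its unique maximum at $v$, and $D\|g(x)\|_\HH\ll M$.
\end{itemize}
By the inclusion theorem for kernels \cite{aronszajn}, (A) implies that every tensor $B$ of order $j$ on $\mathbb R^d$ satisfies
\begin{equation}
\|f_j(x)\langle B,z^{\otimes j}\rangle\|_\HH\le a_j^{-1}D^{j/2}\|B\|.
\label{norm}
\end{equation}
Let $M/D^{(\ell+1)/2}\to\mu\in(0,\infty]$. Take $p$ as in \eqref{poly} with $\|A_\ell\|<\mu a_\ell$, and set
\[
T(z)=\sum_{j=1}^\ell f_j(x)\langle A_j,S_j(z)\rangle+\lambda D\,g(x).
\]
The tensor in the $j$th term has norm $\sqrt D\|A_j\|$. For each fixed $\lambda$, \eqref{norm} and (B) give $\|T\|_\HH\le M$ for large $D$.

Put $T'=T+cvD-\lambda Dg(v)$, so that $J(T')=J(T)$. On $\Omega^D$,
\[
\Big|T'(z)-\sum_ip(z_i)+\lambda D\big(g(v)-g(x)\big)\Big|\le D\,\delta(x),
\]
where $\delta$ is continuous, $\delta(v)=0$, and $\delta$ depends on neither $D$ nor $\lambda$. The variable $x$ stays in a compact interval. Given $\epsilon>0$, we can thus choose $\lambda$ with $\delta(x)\le\epsilon+\lambda(g(v)-g(x))$ on this interval. Then $T'\le\sum_ip(z_i)+\epsilon D$ everywhere on $\Omega^D$. Under $P^D$ we have $x\to v$ in probability, so $\E_{P^D}[T']/D\to\E_P[p]$. Hence
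\[
\liminf J(T)/D\ge\E_P[p]-\log\E_Q[e^p]-\epsilon.
\]
This proves $\liminf V_D\ge\Phi_\ell(\mu a_\ell)$. It remains to check (A) and (B).

\emph{Radial kernels.} Expanding $e^{\gamma\langle z,z'\rangle/D}$ gives, for finitely supported $\sigma$,
\begin{equation}
\|\sigma\|_{k_\nu}^2=\sum_{j\ge0}D^{-j}\int\frac{\gamma^j}{j!}\Big\|\int e^{-\gamma x/2}z^{\otimes j}\,d\sigma\Big\|^2\nu(d\gamma).
\label{expand}
\end{equation}
The Cauchy-Schwarz inequality in $\gamma$ then gives (A), for every $j\ge0$, with
\[
f_j(x)=a_j^{-2}\int\frac{\gamma^j}{j!}e^{-\gamma(x+v)/2}\,\nu(d\gamma).
\]
If $\nu$ is not a point mass, choose disjoint compact intervals $I_1<I_2$ in $(0,\infty)$ of positive $\nu$-measure. Let $g_i(x)=\int_{I_i}e^{-\gamma x/2}d\nu$. The term $j=0$ in \eqref{expand} gives $\|g_i(x)\|_\HH\le1$. We have $g_1'<0$, and $g_2'/g_1'$ is positive and strictly decreasing. So $g=g_1-(g_1'(v)/g_2'(v))\,g_2$ increases strictly before $v$ and decreases strictly after it, and (B) holds.

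If $\nu$ is the point mass at $\gamma$, every $f_j$ equals $f(x)=e^{-\gamma(x-v)/2}$. Take $g=f\cdot(1+\gamma(x-v)/2)$, which has its unique maximum at $v$. By \eqref{norm} with $j=0$ and $j=2$, its norm is $O(\sqrt D)$. So (B) holds whenever $M\gg D^{3/2}$. This finishes (i) and (iii).

\emph{The best invariant kernel.} Let $f_j(x)=\min(1,v/x)^{j/2}$ and $g(x)=e^{-|x-v|}$. For positive weights $b_0,\dots,b_\ell$ with sum one, put
\[
k(z,z')=b_0\,g(x)g(x')+\sum_{j=1}^\ell b_j(vD)^{-j}f_j(x)f_j(x')\langle z,z'\rangle^j.
\]
This is an invariant kernel, and it satisfies (A) and (B) with $a_j^2=b_jv^{-j}$. Letting $b_\ell\to1$ finishes (ii).
\end{IEEEproof}

Suppose that $\log(dP/dQ)$ is not a polynomial. Since $V_D$ increases with $M$, part (iii) shows that for every fixed $\nu$,
\[
V_D(k_\nu,M)\to\KL(P\|Q)\quad\text{if and only if}\quad\frac{\log M}{\log D}\to\infty.
\]
The proposition also tells us which kernel to use. By \eqref{weight}, the best radial kernel on a step $\ell\ge3$ is the Gaussian with $\gamma=\ell/v$. An arbitrary invariant kernel saves only a factor $(e^\ell\ell!/\ell^\ell)^{1/2}\approx(2\pi\ell)^{1/4}$ in the radius.

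One case remains, the first step of the Gaussian kernel. There the penalty $g$ costs as much norm as the rest of the critic, and mixtures over different variances enter the answer.

\begin{proposition}\label{gauss}
Let $\nu$ be the point mass at $\gamma$, let $f(x)=e^{-\gamma(x-v)/2}$, and let $M/D^{3/2}\to\mu\in(0,\infty)$. Then
\[
V_D(k_\nu,M)\to\inf\Big\{\sum_i\pi_i\KL(R_i\|Q)+\mu a_2\Big\|\sum_i\pi_if(v_i)\Sigma_2(R_i)-\Sigma_2(P)\Big\|\Big\}.
\]
The infimum is over finite probability vectors $\pi$ and mean zero laws $R_i$ on $\Omega$ such that $\sum_i\pi_if(v_i)=1$, where $v_i=\E_{R_i}|u|^2$.
\end{proposition}

\begin{IEEEproof}
Put $R_0=P$ and $v_0=v$. For independent $u\sim R_i$ and $u'\sim R_j$, a cumulant expansion gives
\[
\iint k_\nu\,dR_i^D\,dR_j^D=e^{-\gamma(v_i+v_j)/2}\Big(1+\frac{\gamma^2}{8D}\operatorname{Var}|u-u'|^2+O(D^{-2})\Big).
\]
The variance equals $\operatorname{Var}|u|^2+\operatorname{Var}|u'|^2+4\langle\Sigma_2(R_i),\Sigma_2(R_j)\rangle$. Take $\widetilde R=\sum_{i\ge1}\pi_iR_i^D$. The constraint on $\pi$ cancels the constant term and the two separate variances, which leaves
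\[
\|\widetilde R-P^D\|_{k_\nu}^2=\frac{a_2^2}D\Big\|\sum_{i\ge1}\pi_if(v_i)\Sigma_2(R_i)-\Sigma_2(P)\Big\|^2+O(D^{-2}).
\]
The upper bound follows from \eqref{weak} and convexity of KL divergence.

For the lower bound write $y=(b,\Sigma)$ and $y_P=(0,\Sigma_2(P))$. By Cram\'er's theorem \cite{dz}, the pair $(S_1,S_2)/D$ satisfies a large deviation principle under $Q^D$ on a compact set. Its rate $I(y)$ is the least $\KL(R\|Q)$ among laws with first two moments $y$. Let
\[
\psi(y)=f(\operatorname{tr}\Sigma)\,(\Sigma,1,-|b|^2),\qquad\theta=(A,c,\lambda),\qquad T=D\,\langle\theta,\psi(S_1/D,S_2/D)\rangle.
\]
The matrix of the quadratic form $|S_1|^2/D$ has norm $\sqrt s$. So \eqref{norm} gives $\|T\|_\HH\le a_2^{-1}\|A\|D^{3/2}+O(D)$, and $T$ is admissible for large $D$ if $\|A\|<\mu a_2$. By Varadhan's lemma,
\[
J(T)/D\to\langle\theta,\psi(y_P)\rangle-\Lambda(\theta),\qquad\Lambda(\theta)=\max_y\{\langle\theta,\psi(y)\rangle-I(y)\}.
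\]
The function $\Lambda$ is finite and convex. Since $I$ is lower semicontinuous on a compact set, the conjugate of $\Lambda$ at $\eta$ is the least $\sum_i\pi_iI(y_i)$ over finite mixtures with $\sum_i\pi_i\psi(y_i)=\eta$. We maximize over $\theta$ by Fenchel duality. The free variable $c$ forces the constraint on $\pi$, the free variable $\lambda$ forces the means to vanish, and $A$ produces the norm in the statement.
\end{IEEEproof}

\subsection{Sample Complexity}
So far we have used the true distributions. Let $\widehat V_D$ be defined like $V_D$, with $P^D$ and $Q^D$ replaced by the empirical laws $\widehat P$ and $\widehat Q$ of independent samples of sizes $n$ and $m$. Thus $D\widehat V_D$ is the KKLE estimate. The divergence is of order $D$, so we expect to need exponentially many samples from $Q^D$ \cite{mcallester}. The number needed from $P^D$ is polynomial, and it is set by the radius.

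\begin{proposition}\label{sample}
Assume the conditions of Proposition \ref{main}(i).
\begin{enumerate}
\item[(i)] Suppose that $n\gg D^{\ell-1}$, that $dP/dQ\in L^2(Q)$, and that $\log m\ge D(\KL(P\|Q)+\epsilon_0)$ for some $\epsilon_0>0$. Then $\widehat V_D\to\Phi_\ell(\mu a_\ell)$ in probability.
\item[(ii)] If $n\ll D^{\ell-1}$, then $\widehat V_D\to\infty$ in probability, whatever $m$ is.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
If $T$ is independent of $\widehat Q$, Markov's inequality gives
\begin{equation}
\log\E_{\widehat Q}[e^T]\le\log\E_{Q^D}[e^T]+O_p(1).
\label{markov}
\end{equation}

(i) We have $\E\|\widehat P-P^D\|_k^2\le1/n$, so $M\|\widehat P-P^D\|_k=o_p(D)$. Together with \eqref{markov}, applied to a nearly optimal deterministic critic, this gives $\widehat V_D\ge V_D-o_p(1)$.

For the upper bound, take $R\in\mathcal R_\ell$. Since $P$ is itself a candidate in \eqref{dual}, we may assume $\KL(R\|Q)\le\KL(P\|Q)$. Let $\kappa=\KL(P\|Q)+\epsilon_0/2$. In the proof of Proposition \ref{couple}, restrict $\Gamma$ further to $(dR^D/dQ^D)(z')\le e^{\kappa D}$. This condition is invariant under permutations and removes mass $o(1)$, so both conclusions still hold.

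Now delete from the part $P^D-\Gamma_1$ of $\widetilde R_D$ the points where $dP^D/dQ^D>e^{\kappa D}$. By the $L^2$ assumption and Chernoff's bound, the deleted mass is exponentially small in $D$. What remains is a measure $wQ^D$ with $w\le(L+1)e^{\kappa D}$. Since $w\le d\widetilde R_D/dQ^D$, it satisfies $\E_{Q^D}[w\log w]\le\KL(\widetilde R_D\|Q^D)+1$.

The variances of $\E_{\widehat Q}[w]$ and $\E_{\widehat Q}[w\log w]$, and the mean of $\|w\widehat Q-wQ^D\|_k^2$, are all $O(D^2e^{\kappa D}/m)$. This is exponentially small. The law $\widehat R=w\widehat Q/\E_{\widehat Q}[w]$ therefore satisfies
\[
\KL(\widehat R\|\widehat Q)\le\KL(\widetilde R_D\|Q^D)+O_p(1),\qquad M\|\widehat R-\widetilde R_D\|_k=o_p(1).
\]
We insert $\widehat R$ into the empirical version of \eqref{weak} and conclude as in Proposition \ref{main}.

(ii) We build a critic with a spike in the direction of each sample from $P^D$. Let $\mathbf e_1,\dots,\mathbf e_n$ be these samples scaled to unit length. By Hoeffding's inequality, with probability tending to one, all the samples have $|x-v|\le D^{-1/4}$, and $|\langle\mathbf e_a,\mathbf e_b\rangle|\le D^{-1/3}$ for all $a\ne b$. We work on this event.

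Let $t_a=\langle z,\mathbf e_a\rangle/|z|$, $t_*=\max_a|t_a|$ and $j=8\ell$. With $f_j$ and $g$ from the proof of Proposition \ref{main}, set
\[
T(z)=\lambda D\,f_j(x)(x/v)^{j/2}\sum_at_a^j+\lambda'D\,g(x).
\]
We have $\|\sum_a\mathbf e_a^{\otimes j}\|^2\le n+n^2D^{-j/3}\le2n$. By \eqref{norm} and (B), $\|T\|_\HH=O(D\sqrt n)+o(M)=o(M)$ for fixed $\lambda,\lambda'>0$.

For a given $z$, let $A$ be the set of indices with $|t_a|>D^{-1/8}$. Bounding the largest eigenvalue of their Gram matrix gives
\[
|A|D^{-1/4}\le\sum_{a\in A}t_a^2\le1+|A|D^{-1/3}.
\]
So $|A|=O(D^{1/4})$, and the middle sum is at most $1+o(1)$. The other indices contribute at most $nD^{-\ell}=o(1)$ to $\sum_at_a^j$. Hence $\sum_at_a^j\le t_*+o(1)$ uniformly in $z$. Put $T'=T-\lambda'Dg(v)$. As in Proposition \ref{main}, we can choose $\lambda'$, given $\lambda$, so that $T'\le\lambda Dt_*+D$ on $\Omega^D$ for large $D$. At every sample from $P^D$ we have $T'\ge\lambda D-o(D)$.

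It remains to bound the probability that $t_*\ge1-\eta$. Such a point of $\Omega^D$ lies within $C\sqrt{\eta D}$ of one of $O(n/\sqrt\eta)$ points $y$ spaced along the lines $\mathbb R\mathbf e_a$, where $C$ depends only on $\Omega$. By Markov's inequality,
\[
Q^D\big(|z-y|^2\le C^2\eta D\big)\le\Big(e^{C^2}\sup_{u'}\E_Q\big[e^{-|u-u'|^2/\eta}\big]\Big)^D.
\]
The supremum tends to zero with $\eta$, because $Q$ has a density. Thus $Q^D(t_*\ge1-\eta)\le e^{-c(\eta)D}$ for large $D$, where $c(\eta)\to\infty$ as $\eta\to0$. It follows that
\[
\E_{Q^D}[e^{T'}]\le e^{(\lambda+1)D}\big(e^{-c(\eta)D}+e^{-\lambda\eta D}\big).
\]
By \eqref{markov}, $\widehat V_D\ge\min\{c(\eta),\lambda\eta\}-1-o_p(1)$. Take $\eta$ small and then $\lambda$ large.
\end{IEEEproof}

\section{Examples}
\subsection{Correlated Gaussian Pairs}
The benchmark of \cite{mine,kkle} can be solved in closed form, so we calculate instead of simulating. Here $z=(\boldsymbol X,\boldsymbol Y)$ consists of $D$ independent standard Gaussian pairs with correlation $\rho\in(0,1)$, and $Q$ is the standard Gaussian law on $\mathbb R^2$. The mutual information per pair is $-\frac12\log(1-\rho^2)$. The support is not compact, so we give a separate critic.

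\begin{proposition}\label{bench}
Let $M=\mu D^{3/2}$ and $\theta=\min\{\mu/e,\ \rho/(1-\rho^2)\}$. Let $\rho_0\in[0,\rho]$ solve $\rho_0/(1-\rho_0^2)=\theta$. Then
\[
\sup_\nu V_D(k_\nu,M)\to\theta(\rho-\rho_0)-\tfrac12\log(1-\rho_0^2),
\]
and the Gaussian kernel $e^{-|z-z'|^2/(2D)}$ attains this limit. The limit equals the mutual information per pair if and only if $\mu\ge e\rho/(1-\rho^2)$.
\end{proposition}

\begin{IEEEproof}
Apply Proposition \ref{couple} with $\ell=2$ and $R$ the standard Gaussian pair with correlation $\rho_0$. Here $v=2$ and $\|\Sigma_2(R)-\Sigma_2(P)\|=\sqrt2(\rho-\rho_0)$. By \eqref{weight}, $a_2\le1/(\sqrt2e)$. Since $(\mu/e)(\rho-\rho_0)=\theta(\rho-\rho_0)$, the upper bound follows from \eqref{weak}.

For the lower bound take $\gamma=1$, for which $a_2=1/(\sqrt2e)$, and let $T=\theta e^{1-x/2}\langle\boldsymbol X,\boldsymbol Y\rangle$. By \eqref{norm}, $\|T\|_\HH\le e\theta D^{3/2}\le M$. With $\tau=2\langle\boldsymbol X,\boldsymbol Y\rangle/|z|^2$ we have
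\[
T=\theta D\tau\cdot(x/2)e^{1-x/2}\le\theta D\max(\tau,0).
\]
Bounded convergence gives $\E_{P^D}[T]/D\to\theta\rho$. Under $Q^D$, the variable $(1+\tau)/2$ has the $\mathrm{Beta}(D/2,D/2)$ law, so the density of $\tau$ is $O(\sqrt D)(1-\tau^2)^{D/2-1}$. Hence
\[
\limsup\frac1D\log\E_{Q^D}[e^T]\le\max_{0\le\tau<1}\Big\{\theta\tau+\tfrac12\log(1-\tau^2)\Big\}=\theta\rho_0+\tfrac12\log(1-\rho_0^2).
\]
This matches the upper bound. The limit is the tangent line of the strictly convex function $-\frac12\log(1-\tau^2)$ at $\rho_0$, evaluated at $\rho$. It equals the value of that function at $\rho$ exactly when $\rho_0=\rho$.
\end{IEEEproof}

For the correlations $0.2$, $0.5$ and $0.9$ used in \cite{kkle}, the critical radii are about $0.57D^{3/2}$, $1.81D^{3/2}$ and $12.9D^{3/2}$. These are asymptotic values, and we do not claim that they account for the errors reported at $D=5$.

\subsection{Comparison with MINE}
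KKLE can be viewed as a network whose first layer is frozen \cite{kkle}. Our results measure what freezing costs.
\begin{itemize}
\item By universal approximation \cite{hornik}, some network $h$ on $\mathbb R^s$ with one hidden layer has DV value at least $\KL(P\|Q)-\epsilon$. The critic $\sum_ih(z_i)$ has $O(D)$ hidden units with bounded weights, and its value is $D$ times as large. A rotation of the data only rotates its first layer. By Proposition \ref{main}, a kernel chosen before the rotation captures at most $K_\ell+o(1)$ per coordinate on average while $M\ll D^{(\ell+2)/2}$. This compares the two classes of critics. It does not show that gradient descent finds the good network.
\item Random Fourier features \cite{rahimi}, which are used in \cite{kkle}, replace $k_\nu$ by a random kernel with mean $k_\nu$. By the Jensen argument in Proposition \ref{main}, the upper bounds for $k_\nu$ hold in expectation for any number of features.
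\end{itemize}

\subsection{Application to Fairness Metrics}
It is proposed in \cite{kkle} to measure unfairness by the mutual information between a prediction and a protected attribute. Our results call for caution when both are long vectors. Suppose that their $D$ coordinate pairs are independent, with density $\frac14(1+L_q(y)L_q(a))$ on $[-1,1]^2$, where $L_q$ is the Legendre polynomial of degree $q\ge1$. The marginals are uniform, and all moments of order below $2q$ are those of independent variables. Hence $\Phi_{2q}(0)=0$. The true mutual information is proportional to $D$, but the kernel measure is $o(D)$ for every invariant kernel as long as $M\ll D^{q+1/2}$.

\section{Conclusion}
We computed, to first order in the dimension, the divergence that KKLE captures on independent coordinates. Each factor $\sqrt D$ in the radius buys one more moment, and the best choice of invariant kernel improves on the Gaussian kernel only by a constant in the radius. Using the $\ell$th step also requires at least of order $D^{\ell-1}$ samples from the first distribution, in the setting of Proposition \ref{sample}. We have not treated dependent coordinates, discrete data, or sample sizes of exactly this order.

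\begin{thebibliography}{99}
\bibitem{dv} M. D. Donsker and S. R. S. Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time. IV,'' \emph{Comm. Pure Appl. Math.}, 1983.
\bibitem{mine} M. I. Belghazi \emph{et al.}, ``Mutual information neural estimation,'' in \emph{ICML}, 2018.
\bibitem{kkle} K. Ahuja, ``Estimating Kullback-Leibler divergence using kernel machines,'' arXiv:1905.00586, 2019.
\bibitem{nwj} X. Nguyen, M. J. Wainwright, and M. I. Jordan, ``Estimating divergence functionals and the likelihood ratio by convex risk minimization,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{ruderman} A. Ruderman, M. Reid, D. Garc\'ia-Garc\'ia, and J. Petterson, ``Tighter variational representations of $f$-divergences via restriction to probability measures,'' in \emph{ICML}, 2012.
\bibitem{kale} P. Glaser, M. Arbel, and A. Gretton, ``KALE flow: A relaxed KL gradient flow for probabilities with disjoint support,'' arXiv:2106.08929, 2021.
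\bibitem{birrell} J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet, ``$(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics,'' \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{sreekumar} S. Sreekumar and Z. Goldfeld, ``Neural estimation of statistical divergences,'' \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{foss} M. Foss and A. Lamperski, ``A neural network algorithm for KL divergence estimation with quantitative error bounds,'' arXiv:2510.05386, 2025.
\bibitem{bach} F. Bach, ``A spectral framework for closed-form relative density estimation,'' arXiv:2605.10668, 2026.
\bibitem{separation} C. Domingo-Enrich and Y. Mroueh, ``Separation results between fixed-kernel and feature-learning probability metrics,'' arXiv:2106.05739, 2021.
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, ``Linearized two-layers neural networks in high dimension,'' \emph{Ann. Statist.}, 2021.
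\bibitem{xiao} L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, and J. Pennington, ``Precise learning curves and higher-order scalings for dot-product kernel regression,'' in \emph{NeurIPS}, 2022.
\bibitem{donhauser} K. Donhauser, M. Wu, and F. Yang, ``How rotational invariance of common kernels prevents generalization in high dimensions,'' arXiv:2104.04244, 2021.
\bibitem{ebm} C. Domingo-Enrich, A. Bietti, E. Vanden-Eijnden, and J. Bruna, ``On energy-based models with overparametrized shallow neural networks,'' arXiv:2104.07531, 2021.
\bibitem{yan} J. Yan and X. Zhang, ``Kernel two-sample tests in high dimension: Interplay between moment discrepancy and dimension-and-sample orders,'' arXiv:2201.00073.
\bibitem{csiszar} I. Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, 1975.
\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
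\bibitem{schoenberg} I. J. Schoenberg, ``Positive definite functions on spheres,'' \emph{Duke Math. J.}, 1942.
\bibitem{atkinson} K. Atkinson and W. Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{br} R. N. Bhattacharya and R. Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{aronszajn} N. Aronszajn, ``Theory of reproducing kernels,'' \emph{Trans. Amer. Math. Soc.}, 1950.
\bibitem{mcallester} D. McAllester and K. Stratos, ``Formal limitations on the measurement of mutual information,'' in \emph{AISTATS}, 2020.
\bibitem{hornik} K. Hornik, ``Approximation capabilities of multilayer feedforward networks,'' \emph{Neural Networks}, 1991.
\bibitem{rahimi} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{NIPS}, 2007.
\end{thebibliography}
\end{document}
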